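\documentclass[10pt]{amsart}
\usepackage{times,amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\tr}{^{\intercal}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}
\title[Sharp error estimates for saddle point iterations]{Sharp Error Estimates for the
Bank--Welfert--Yserentant Iteration for Symmetric Saddle Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iteration of Bank, Welfert and Yserentant (BWY) for symmetric saddle point systems is
analyzed for fixed symmetric positive definite inner solvers, the one for the $(1,1)$ block
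being convergent. Over all systems with prescribed two-sided spectral bounds for these solvers,
the worst error reduction after $k$ steps, in the norm given by the block factorization, is
shown to lie between $\rho_*^k$ and $9\rho_*^k$ with an explicit $\rho_*$. In particular, the
bound $(\sqrt5-1)/2$ on the inner contraction rate is removed from a theorem of Chen and Wu,
and their rate is replaced by the best possible one. Estimates with optimal rates and absolute
constants are also obtained for the original choice of the Schur complement and for two inexact
Uzawa methods, throughout their ranges of convergence. The main tool is a dimension-free bound
for the powers of a block matrix with symmetric diagonal blocks and skew-symmetric coupling.
\end{abstract}

\maketitle

\section{Introduction}
Mixed finite element methods and constrained minimization problems lead to linear systems of
the form
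\begin{equation}\label{saddle}
\begin{pmatrix} A & B\tr \\ B & -C\end{pmatrix}
\begin{pmatrix} u\\ p\end{pmatrix}=\begin{pmatrix} f\\ g\end{pmatrix};
\end{equation}
see \cite{BGL}. Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD),
$B\in\mathbb R^{m\times n}$ has rank $m\le n$, and $C$ is symmetric positive semi-definite.

We shall study the method of Bank, Welfert and Yserentant \cite{BWY}. With two fixed SPD
matrices $R_A$ and $R_S$, one step of it reads
\begin{align}
\label{BWY1} u^{k+1/2} &= u^{k} + R_A(f - Au^k - B\tr p^k),\\
\label{BWY2} p^{k+1} &= p^{k} - R_S(g - Bu^{k+1/2} + Cp^k),\\
\label{BWY3} u^{k+1} &= u^{k} + R_A(f - Au^k - B\tr p^{k+1}).
\end{align}
Let $\bar R_A=2R_A-R_AAR_A$. The matrix $R_S^{-1}$ may be compared with either of the Schur
complements
$$
S=BR_AB\tr+C,\qquad \bar S=B\bar R_AB\tr+C .
$$
Let $\delta$, $\gamma$ and $\bar\gamma$ be the spectral radii of $I-R_AA$, $I-R_SS$ and
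$I-R_S\bar S$.

For $C=0$, the contraction factor $\max\{\delta,2\gamma/(1-\gamma)\}$ was obtained in
\cite{BWY}. Tong and Sameh \cite{TS} enlarged the range of convergence to $\delta<1$,
$\gamma<1/(1+2\delta)$, and Zulehner \cite{Zulehner} gave a common analysis of such methods and
of inexact Uzawa methods. Chen and Wu \cite[Theorem 2.10]{CW} worked with $\bar S$. Under the
hypotheses
\begin{equation}\label{CWass}
R_A^{-1}>A,\qquad R_S^{-1}\ge\bar S,\qquad \delta<\frac{\sqrt5-1}{2},
\end{equation}
they proved
\begin{equation}\label{CWest}
\|u-u^k\|_{R_A^{-1}}^2+\|p-p^k\|_{R_S^{-1}}^2\le
9\rho_1^{2k}\left(\|u-u^0\|_{R_A^{-1}}^2+\|p-p^0\|_{R_S^{-1}}^2\right),
\end{equation}
where $\rho_1$ is the largest among the roots of the two equations
\begin{equation}\label{rho1}
t(t-\delta)=c,\qquad (t+\delta)(t-\bar\gamma)=c\,(1-\bar\gamma)
\end{equation}
with $c=\delta^2$.

Eigenvalue bounds for the underlying preconditioner are given in \cite{Berga,Notay14}. The
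closest later work is that of Notay \cite{Notay19}, who proves convergence in norm for a large
family of block iterations, including inexact Uzawa and block factorization methods. Moreover,
for $C=0$ the BWY method is the quadratic case of the proximal alternating predictor-corrector
method in optimization. That method converges for $\delta<1$ and $S<\frac43R_S^{-1}$ \cite{LY},
and a linear rate for it is proved in \cite{SCMR}. Convergence outside \eqref{CWass} is
therefore not new in itself. The question here is how large the error can be after $k$ steps.
The error operator is not normal, so its eigenvalues do not answer this question.

We shall answer it up to an absolute constant. Assume that
\begin{alignat}{2}
\label{assA} (1-\delta_+)R_A^{-1}&\le A\le(1+\delta_-)R_A^{-1},&\qquad &0\le\delta_\pm<1,\\
\label{assSbar} (1-\bar\gamma_+)R_S^{-1}&\le\bar S\le(1+\bar\gamma_-)R_S^{-1},&\qquad
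&0\le\bar\gamma_+<1,\quad \bar\gamma_-\ge-\bar\gamma_+ .
\end{alignat}
Such constants exist whenever $\delta<1$. From now on we write $\delta=\max\delta_\pm$ and
$\bar\gamma=\max\bar\gamma_\pm$; for the best constants these are the spectral radii above.
Define $\rho_*\ge0$ by
\begin{equation}\label{rhostar}
\rho_*^2=\max\left\{\delta^2,\ \bar\gamma^2,\
\frac{\delta_+(\delta_++\bar\gamma_+)}{1+\delta_+},\
\frac{\delta_-(\delta_-+\bar\gamma_-)}{1-\delta_-}\right\}.
\end{equation}
We measure the error $\bs e^k=(u-u^k,p-p^k)$ in the norm proposed in \cite{CW},
$$
\vertiii{(u,p)}^2=\|u+R_AB\tr p\|_{R_A^{-1}}^2+\|p\|_{R_S^{-1}}^2 .
$$
Our main result, Theorem \ref{thm:main}, is that \eqref{assA} and \eqref{assSbar} imply
\begin{equation}\label{mainest}
\vertiii{\bs e^k}\le 9\rho_*^k\,\vertiii{\bs e^0}\qquad\text{for all }k\ge0,
\end{equation}
and that $\rho_*$ is the spectral radius of the error operator for some system satisfying these
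assumptions. Thus no estimate in terms of the same four numbers can have a smaller rate, or
improve \eqref{mainest} by more than the factor $9$ at any step.

If $R_A^{-1}\ge A$ and $R_S^{-1}\ge\bar S$, the rate is
\begin{equation}\label{onesided}
\rho_*=\max\left\{\delta,\ \bar\gamma,\
\sqrt{\frac{\delta(\delta+\bar\gamma)}{1+\delta}}\right\}<1 .
\end{equation}
No bound on $\delta$ is needed, and $\rho_*<\rho_1$ whenever $\delta>0$. For
$\delta=\bar\gamma=0.6$, for example, $\rho_1\approx0.97$ and $\rho_*\approx0.67$. One may
instead keep the last two hypotheses in \eqref{CWass} and drop the first. The method then still
converges, and now the number $(\sqrt5-1)/2$ cannot be increased.

We then replace \eqref{assSbar} by two-sided bounds for $S$. Whenever these bounds guarantee
convergence, we prove \eqref{mainest} with the constant $19$ and the corresponding optimal rate
(Theorem \ref{thm:S}). This covers the convergence ranges of \cite{BWY,TS} and the quadratic
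case of \cite{LY} quoted above, and it allows $C\ne0$.

We shall also treat the two variants considered in \cite{CW}. The symmetrized inexact Uzawa
method (SIUM) consists of \eqref{BWY1}, \eqref{BWY2} and
\begin{equation}\label{SIU}
u^{k+1}=u^{k+1/2}+R_A(f-Au^{k+1/2}-B\tr p^{k+1}).
\end{equation}
The inexact Uzawa method (IUM), see \cite{BPV}, with the inner solver $\bar R_A$ is
\begin{equation}\label{IUM}
\begin{aligned}
u^{k+1}&=u^k+\bar R_A(f-Au^k-B\tr p^k),\\
p^{k+1}&=p^k-R_S(g-Bu^{k+1}+Cp^k).
\end{aligned}
\end{equation}
The estimates of \cite{CW} for these methods require $R_A^{-1}>A$, $R_S^{-1}\ge\bar S$ and
$\delta<\sqrt2/2$. We need only $\delta<1$ and $\bar\gamma<1$, and obtain the optimal rate
$\max\{\delta,\bar\gamma\}$ with absolute constants.

What we regard as new is the combination of the exact rate with a constant that is independent
of $k$, of the dimensions and of the spectral bounds. We claim no priority for the values of the
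spectral radii or for the convergence conditions. The full text of \cite{Notay19} was not
available to us, so our comparison with it rests on the lower bounds only.

The change of variables below and the block form of the error operator are taken from \cite{CW}.
The new ingredient is Theorem \ref{thm:power}. It bounds the powers of such a block matrix
through its quadratic numerical range, a notion due to Langer and Tretter \cite{LT}, much as
Berger's inequality \cite{Berger} bounds powers through the numerical range. For the same class
of matrices, bounds involving the Kreiss constant and the block sizes can be found in \cite{NN}.
Our proof uses two classical devices: factorized frequency-domain multipliers, as in Zames and
Falb \cite{ZF}, and Carath\'eodory's coefficient inequality.

Some notation will be needed. As in \cite{CW}, let
$$
\mathcal U=\begin{pmatrix}I&R_AB\tr\\0&I\end{pmatrix},\quad
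\mathcal D=\begin{pmatrix}R_A^{-1}&0\\0&R_S^{-1}\end{pmatrix},\quad
\bar{\mathcal D}=\begin{pmatrix}\bar R_A^{-1}&0\\0&R_S^{-1}\end{pmatrix},\quad
\mathcal J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$
The Euclidean inner product of complex vectors is $(\cdot,\cdot)$, and $\|\cdot\|$ is the
associated vector or matrix norm. For SPD $M$ we put $\|\bs x\|_M^2=(M\bs x,\bs x)$, so that
$\vertiii{\bs x}=\|\mathcal U\bs x\|_{\mathcal D}$. We write $\rho(M)$ for the spectral radius
and $\re M=(M+M^*)/2$. Inequalities between Hermitian matrices refer to their quadratic forms.

Section 2 contains the analysis of the three iterations. In Section 3 we apply it to the
preconditioned GMRes method.

\section{Convergence analysis}
We begin with the BWY method, for which all the tools are developed. The Uzawa methods then
need only a short calculation.

\subsection{Convergence of the BWY method}
Introduce the scaled matrices
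\begin{gather*}
E=I-R_A^{1/2}AR_A^{1/2},\qquad \tilde B=R_S^{1/2}BR_A^{1/2},\qquad
\tilde C=R_S^{1/2}CR_S^{1/2},\\
K=\tilde BE,\qquad
G=I-R_S^{1/2}\bar SR_S^{1/2}=I-\tilde C-\tilde B(I+E)\tilde B\tr .
\end{gather*}
Assumptions \eqref{assA} and \eqref{assSbar} become $-\delta_-I\le E\le\delta_+I$ and
$-\bar\gamma_-I\le G\le\bar\gamma_+I$.

\begin{lemma}\label{lem:T}
For the BWY method, the vectors $\bs x^k=\mathcal D^{1/2}\mathcal U\bs e^k$ satisfy
$\|\bs x^k\|=\vertiii{\bs e^k}$ and $\bs x^{k+1}=\mathcal T\bs x^k$, where
\begin{equation}\label{T}
\mathcal T=\begin{pmatrix}E&-K\tr\\K&G\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Put $w^k=R_A^{-1/2}(u-u^k)$, $q^k=R_S^{-1/2}(p-p^k)$ and $v^k=w^k+\tilde B\tr q^k$. Then
$\bs x^k=(v^k,q^k)$, and \eqref{BWY1}--\eqref{BWY3} give
\begin{equation}\label{erroreq}
w^{k+1/2}=Ew^k-\tilde B\tr q^k,\qquad q^{k+1}=(I-\tilde C)q^k+\tilde Bw^{k+1/2},
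\end{equation}
and $v^{k+1}=Ew^k$. It remains to substitute $w^k=v^k-\tilde B\tr q^k$.
\end{proof}

For a matrix of the form \eqref{T} and unit vectors $v\in\mathbb C^n$, $q\in\mathbb C^m$, we
always write
\begin{equation}\label{abk}
\alpha=(Ev,v),\qquad \beta=(Gq,q),\qquad \kappa=(Kv,q).
\end{equation}

\begin{lemma}\label{lem:det}
Assume \eqref{assA} and \eqref{assSbar}. Then for all unit vectors $v,q$,
\begin{equation}\label{kappa}
|\kappa|^2\le(1-\beta)\left(E^2(I+E)^{-1}v,v\right)
\end{equation}
and $\alpha\beta+|\kappa|^2\le\rho_*^2$.
\end{lemma}
\begin{proof}
We have $\kappa=\left((I+E)^{-1/2}Ev,(I+E)^{1/2}\tilde B\tr q\right)$ and
$\tilde B(I+E)\tilde B\tr\le I-G$. The Cauchy--Schwarz inequality gives \eqref{kappa}. Hence
$\alpha\beta+|\kappa|^2\le(\psi(E)v,v)$ with
$$
\psi(t)=\beta t+(1-\beta)\frac{t^2}{1+t}=\frac{t(t+\beta)}{1+t}.
$$
Since $\beta<1$, the function $\psi$ is convex for $t>-1$. On $[-\delta_-,\delta_+]$ it is
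therefore at most $\max\{\psi(\delta_+),\psi(-\delta_-)\}$. As
$-\bar\gamma_-\le\beta\le\bar\gamma_+$, these two values are bounded by the last two entries in
\eqref{rhostar}.
\end{proof}

Our aim is to turn this scalar inequality into a bound for $\|\mathcal T^k\|$. Call
$\eta:[-1,1]\to\mathbb R$ \emph{admissible} if it is $1$-Lipschitz and $\eta(\pm1)=0$. Then
$|\eta(x)|\le1-|x|$. For $z=e^{i\theta}$ put
$$
\tau=\frac{\eta(\cos\theta)}{\sin\theta},\qquad
\sigma=\cos\theta+\eta(\cos\theta),\qquad \xi=\cos\theta-\eta(\cos\theta),
$$
with $\tau=0$ when $\sin\theta=0$. Then $\sigma,\xi\in[-1,1]$ and
\begin{equation}\label{sigmaxi}
\sigma=\re\big((1-i\tau)z\big),\qquad \xi=\re\big((1+i\tau)z\big),\qquad
1-\sigma\xi=(1+\tau^2)\sin^2\theta .
\end{equation}

\begin{lemma}\label{lem:mult}
Let $\Phi(z)$ be a square matrix function, analytic near $|z|\le1$, with $\Phi(0)=I$. Let $J$ be
a diagonal matrix with diagonal entries $\pm1$. Assume that, for some admissible $\eta$,
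$$
\re\big[(I+i\tau J)\Phi(e^{i\theta})\big]\ge0\qquad\text{for all }\theta .
$$
Then $\Phi(z)$ is invertible for $|z|<1$, and every Taylor coefficient of $\Phi^{-1}$ at $0$ has
norm at most $9$.
\end{lemma}
\begin{proof}
We first estimate $\tau$. It is odd and $2\pi$-periodic in $\theta$, and
$|\tau|\le|\sin\theta|/(1+|\cos\theta|)$, so it is continuous. Differentiating
$\tau\sin\theta=\eta(\cos\theta)$ gives $|\tau'+\tau\cot\theta|\le1$ almost everywhere. Since
$|\tau\cot\theta|\le1/2$, the function $\tau$ is Lipschitz, and $\tau^2\cot\theta$ tends to zero
at $0$ and $\pi$. Integrating the mixed term $(\tau^2)'\cot\theta$ by parts, we find
$$
\pi\ge\int_0^\pi(\tau'+\tau\cot\theta)^2\,d\theta
=\int_0^\pi\left(\tau'^2+\tau^2\,\frac{1+\cos^2\theta}{\sin^2\theta}\right)d\theta
\ge\int_0^\pi(\tau'^2+\tau^2)\,d\theta .
$$
Expand $h=\arctan\tau=\sum_{j\ge1}h_j\sin j\theta$. As $|h|\le|\tau|$ and $|h'|\le|\tau'|$,
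Parseval's identity gives $\sum(1+j^2)h_j^2\le2$. Consequently
$$
\sum_{j\ge1}|h_j|\le\Big(\sum_{j\ge1}\frac{2}{1+j^2}\Big)^{1/2}
=(\pi\coth\pi-1)^{1/2}<\frac32 .
$$

Next we factorize the multiplier. Let
$$
\varphi(z)=\sum_{j\ge1}h_jz^j,\qquad
V(z)=\exp\big(\varphi(z)J/2\big)=\sum_{j\ge0}V_jz^j .
$$
Then $V(0)=I$ and $\sum\|V_j\|\le e^{3/4}$. On the unit circle
$\operatorname{Im}\varphi=h$, and so
$$
V=V^*e^{ihJ}=(1+\tau^2)^{-1/2}\,V^*(I+i\tau J).
$$
Thus $P=V\Phi V$ satisfies $\re P\ge0$ on the circle. For a unit vector $\bs x$, the function
$\re(P(z)\bs x,\bs x)$ is harmonic in the disc, continuous up to the boundary, nonnegative on
it, and equal to $1$ at $0$. It is therefore positive for $|z|<1$. Hence $P$ and $\Phi$ are
invertible there, and $H=P^{-1}=\sum H_jz^j$ satisfies $H_0=I$ and $\re H=H^*(\re P)H>0$.

Finally, for $0<t<1$ and $j\ge1$,
$$
t^jH_j=\frac1\pi\int_{-\pi}^{\pi}e^{-ij\theta}\re H(te^{i\theta})\,d\theta,\qquad
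2I=\frac1\pi\int_{-\pi}^{\pi}\re H(te^{i\theta})\,d\theta .
$$
The Cauchy--Schwarz inequality for the positive weight $\re H$ gives $t^j\|H_j\|\le2$, and thus
$\|H_j\|\le2$. Since $\Phi^{-1}=VHV$, its coefficients are bounded by
$2(\sum\|V_j\|)^2\le2e^{3/2}<9$.
\end{proof}

The next lemma provides the function $\eta$.

\begin{lemma}\label{lem:select}
Let $E$ and $G$ be any real symmetric matrices of norm less than $1$, and let $K$ be a real
matrix such that $\alpha\beta+|\kappa|^2\le1$ for all unit vectors $v,q$. Put
$$
\mathcal N(\sigma,\xi)=
\begin{pmatrix}I-\xi E&\sqrt{1-\sigma\xi}\,K\tr\\ \sqrt{1-\sigma\xi}\,K&I-\sigma G\end{pmatrix},
\qquad(\sigma,\xi)\in[-1,1]^2 .
$$
Then there is an admissible $\eta$ such that $\mathcal N(x+\eta(x),x-\eta(x))\ge0$ for all
$x\in[-1,1]$.
\end{lemma}
\begin{proof}
The diagonal blocks of $\mathcal N$ are positive definite. Hence $\mathcal N(\sigma,\xi)$ fails
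to be positive semi-definite if and only if some pair of unit vectors $(v,q)$ satisfies
\begin{equation}\label{witness}
|\kappa|^2F(\sigma,\xi)>1,\qquad
F(\sigma,\xi)=\frac{1-\sigma\xi}{(1-\xi\alpha)(1-\sigma\beta)} .
\end{equation}
We call such a pair a witness for $(\sigma,\xi)$. Since $|\kappa|^2\le1-\alpha\beta$, every
witness satisfies
$$
(\alpha-\sigma)(\beta-\xi)=(1-\xi\alpha)(1-\sigma\beta)-(1-\sigma\xi)(1-\alpha\beta)<0 .
$$
We say that it has type $+$ if $\alpha<\sigma$ and $\beta>\xi$, and type $-$ if $\alpha>\sigma$
and $\beta<\xi$.

All witnesses for a given point have the same type. Indeed, the cone
$\{\bs x\in\mathbb C^{n+m}:(\mathcal N\bs x,\bs x)<0\}$ is path connected: each of its points is
joined by a segment in the cone to its projection onto the negative spectral subspace of
$\mathcal N$, and the nonzero vectors of a complex subspace form a path connected set. Both
components of a vector in the cone are nonzero, and normalizing them gives a witness. Every
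witness arises in this way, up to unimodular factors that do not change $\alpha$ and $\beta$.
The function $\alpha-\sigma$ is continuous and has no zero on the cone, so its sign is constant.

Let $O_\pm$ be the set of points of the square having a witness of type $\pm$. These two sets
are disjoint and relatively open. We have
$$
\partial_\sigma F=\frac{\beta-\xi}{(1-\xi\alpha)(1-\sigma\beta)^2},\qquad
\partial_\xi F=\frac{\alpha-\sigma}{(1-\xi\alpha)^2(1-\sigma\beta)} .
$$
Hence a witness of type $+$ remains one when $\sigma$ is increased or $\xi$ is decreased.

Now use the coordinates $(x,t)$ given by $\sigma=x+t$ and $\xi=x-t$. The square becomes
$|x|+|t|\le1$, and for points in it we have just shown that
\begin{equation}\label{mono}
(x',t')\in O_+\ \text{ and }\ t\ge t'+|x-x'|\quad\Longrightarrow\quad(x,t)\in O_+ .
\end{equation}
On the lower boundary $t=|x|-1$ we have $\sigma=-1$ or $\xi=1$, so $O_+$ does not meet it.
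Likewise $O_-$ does not meet the upper boundary $t=1-|x|$. Define
$$
\zeta(x)=\inf_{(x',t')\in O_+}\big(t'+|x-x'|\big),\qquad \eta(x)=\min\{1-|x|,\zeta(x)\},
$$
with $\zeta=+\infty$ if $O_+$ is empty. The function $\eta$ is $1$-Lipschitz. Since
$t'+|x-x'|\ge|x'|-1+|x-x'|\ge|x|-1$, we have $|\eta(x)|\le1-|x|$. Thus $\eta$ is admissible.

Suppose that $(x,\eta(x))\in O_+$. This point is not on the lower boundary, so
$(x,\eta(x)-\varepsilon)\in O_+$ for small $\varepsilon>0$. Then
$\zeta(x)\le\eta(x)-\varepsilon$, which is impossible. Suppose next that $(x,\eta(x))\in O_-$.
This point is not on the upper boundary, so $\eta(x)=\zeta(x)$ and
$(x,\zeta(x)+\varepsilon)\in O_-$ for small $\varepsilon>0$. By \eqref{mono} the latter point
also belongs to $O_+$, which is again impossible. Hence no point of the graph of $\eta$ has a
witness.
\end{proof}

Together, the last two lemmas give the following power bound.

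\begin{theorem}\label{thm:power}
Let $\mathcal T$ be any real matrix of the form \eqref{T} with $E$ and $G$ symmetric. Assume
that $\|E\|\le r$, $\|G\|\le r$ and $\alpha\beta+|\kappa|^2\le r^2$ for all complex unit vectors
$v,q$. Then
$$
\|\mathcal T^k\|\le9r^k\qquad\text{for all }k\ge0 .
$$
\end{theorem}
\begin{proof}
We may divide $\mathcal T$ by $r'>r$ and let $r'\to r$ at the end. It thus suffices to prove
$\|\mathcal T^k\|\le9$ under the hypotheses of Lemma \ref{lem:select}. Take $\eta$ from that
lemma. For $z=e^{i\theta}$, the relations \eqref{sigmaxi} give
$$
\re\big[(I+i\tau\mathcal J)(I-z\mathcal T)\big]=
\begin{pmatrix}I-\xi E&\chi K\tr\\ \bar\chi K&I-\sigma G\end{pmatrix},\qquad
\chi=i(1+i\tau)\sin\theta,
$$
and $|\chi|^2=1-\sigma\xi$. This matrix is unitarily similar to $\mathcal N(\sigma,\xi)\ge0$.
Apply Lemma \ref{lem:mult} with $J=\mathcal J$ and $\Phi(z)=I-z\mathcal T$, whose inverse has
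the Taylor coefficients $\mathcal T^k$.
\end{proof}

\begin{remark}\rm
The quadratic numerical range of $\mathcal T$ consists of the roots of
$(\lambda-\alpha)(\lambda-\beta)+|\kappa|^2=0$, for all $v,q$. Real roots lie between $\alpha$
and $\beta$, and the product of the two roots is $\alpha\beta+|\kappa|^2$. If $n,m\ge2$, either
vector can be chosen so that $\kappa=0$. The least $r$ allowed in Theorem \ref{thm:power} is
then the largest modulus in the quadratic numerical range. We do not claim that $9$ is the best
constant. The example $E=-1$, $G=1$, $K=\sqrt2$, $k=1$ shows that it cannot be lowered below
$1+\sqrt2$. $\Box$
\end{remark}

The norm in \eqref{CWest} is $\|\cdot\|_{\mathcal D}$. It is compared with $\vertiii{\cdot}$ by
the following variant of \cite[Lemma 2.9]{CW}.

\begin{lemma}\label{lem:U}
If $BR_AB\tr\le c_BR_S^{-1}$, then
$\|\mathcal U^{\pm1}\bs x\|_{\mathcal D}^2\le(2+c_B)\|\bs x\|_{\mathcal D}^2$ for all $\bs x$.
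\end{lemma}
\begin{proof}
Write $\mathcal D^{1/2}\bs x=(w,q)$. Since $\|\tilde B\|^2\le c_B$, the left side equals
$$
\|w\pm\tilde B\tr q\|^2+\|q\|^2\le(1+c_B)(\|w\|^2+\|q\|^2)+\|q\|^2 . \qedhere
$$
\end{proof}

For the lower bounds we use the model problem
\begin{equation}\label{model}
n=2,\quad m=1,\quad R_A=I,\quad R_S=1,\quad A=(1-\alpha)I,\quad B=(\sqrt s,\,0),\quad C=0,
\end{equation}
with $|\alpha|<1$ and $s>0$. Here $E=\alpha I$, $S=s$ and $\bar S=(1+\alpha)s$. The eigenvalues
of $\mathcal T$ are $\alpha$ and the roots of
\begin{equation}\label{char}
\lambda^2-(1+\alpha)(1-s)\lambda+\alpha(1-s)=0 .
\end{equation}

We are now in a position to prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{assA} and \eqref{assSbar}, and let $\rho_*$ be given by \eqref{rhostar}.
\begin{enumerate}
\item For all $k\ge0$, the BWY method satisfies
$$
\vertiii{\bs e^k}\le9\rho_*^k\,\vertiii{\bs e^0},\qquad
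\|\bs e^k\|_{\mathcal D}\le9\left(2+\frac{1+\bar\gamma_-}{1-\delta_-}\right)\rho_*^k\,
\|\bs e^0\|_{\mathcal D}.
$$
The constant in the second estimate is at most $54$ if $\rho_*<1$.
\item Some system with $C=0$ that satisfies \eqref{assA} and \eqref{assSbar} has
$\rho(\mathcal T)=\rho_*$. Hence the supremum of $\vertiii{\bs e^k}/\vertiii{\bs e^0}$ over all
systems satisfying these assumptions and all initial errors lies in $[\rho_*^k,9\rho_*^k]$.
\item The method converges for all these systems and initial errors if and only if
\begin{equation}\label{iff}
\bar\gamma_-<1\qquad\text{and}\qquad\delta_-(1+\delta_-+\bar\gamma_-)<1 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The numbers $\delta$, $\bar\gamma_+$ and the third entry in \eqref{rhostar} are always less than
$1$. Therefore $\rho_*<1$ is equivalent to \eqref{iff}, and (3) will follow from (1) and (2).

We have $\|E\|\le\delta\le\rho_*$ and $\|G\|\le\bar\gamma\le\rho_*$. Lemma \ref{lem:det} and
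Theorem \ref{thm:power} give $\|\mathcal T^k\|\le9\rho_*^k$, which by Lemma \ref{lem:T} is the
first estimate. Since $\bar R_A\ge(1-\delta_-)R_A$, Lemma \ref{lem:U} applies with
$c_B=(1+\bar\gamma_-)/(1-\delta_-)$ and gives the second. Now let \eqref{iff} hold. If
$\delta_-\le1/2$, its first inequality gives $c_B<4$. Otherwise its second inequality gives
$c_B<(1+\delta_-)/\delta_-<3$. This proves (1).

In \eqref{model} take $\alpha\in[-\delta_-,\delta_+]$ and $s=(1-\beta)/(1+\alpha)$ with
$\beta\in[-\bar\gamma_-,\bar\gamma_+]$. Both assumptions hold, and \eqref{char} becomes
$$
\lambda^2-(\alpha+\beta)\lambda+\frac{\alpha(\alpha+\beta)}{1+\alpha}=0 .
$$
Thus $\rho(\mathcal T)\ge|\alpha|$ and $\rho(\mathcal T)^2\ge\alpha(\alpha+\beta)/(1+\alpha)$,
while $\rho(\mathcal T)=|\beta|$ if $\alpha=0$. One of the choices
$$
(\alpha,\beta)=(\delta_+,\bar\gamma_+),\quad(-\delta_-,-\bar\gamma_-),\quad
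(0,\bar\gamma_+),\quad(0,-\bar\gamma_-)
$$
therefore gives $\rho(\mathcal T)\ge\rho_*$, and equality holds by (1). As
$\|\mathcal T^k\|\ge\rho(\mathcal T)^k$, this proves (2).
\end{proof}

\begin{remark}\rm
Let $R_S^{-1}\ge\bar S$, so that we may take $\bar\gamma_-=0$. Then \eqref{iff} reads
$\delta_-<(\sqrt5-1)/2$. This threshold restricts only $\lambda_{\max}(R_AA)$, and it is
automatically met when $R_A^{-1}\ge A$. In that case $\rho_*$ is given by \eqref{onesided}, and
$$
\|\bs e^k\|_{\mathcal D}\le27\rho_*^k\,\|\bs e^0\|_{\mathcal D}
\qquad\text{for every }\delta<1 .
$$
To compare the rates, let $\delta>0$ and $\phi=(1+\sqrt5)/2$. From \eqref{rho1} we get
$\rho_1\ge\phi\delta$ and $\rho_1>\bar\gamma$. Hence
$\delta(\delta+\bar\gamma)<(\phi^{-2}+\phi^{-1})\rho_1^2=\rho_1^2$, and so $\rho_*<\rho_1$.
$\Box$
\end{remark}

\begin{remark}\rm
The constant $27$ exceeds the constant $3$ that \eqref{CWest} gives for the same norm, which
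matters for small $k$. One can also keep the constant of \eqref{CWest} and lower its rate. Let
$\delta_-=\bar\gamma_-=0$, and let $\rho_0\le\rho_1$ be the largest root of \eqref{rho1} with
$c=\delta^2/(1+\delta)$. For both choices of the sign,
$$
|\kappa|^2\le\frac{\delta}{1+\delta}\,\alpha(1-\beta)\le(\rho_0\mp\alpha)(\rho_0\pm\beta).
$$
The first inequality follows from \eqref{kappa}. The second is affine in each of $\alpha$ and
$\beta$ and holds at the corners of $[0,\delta]\times[0,\bar\gamma]$. Since
$\rho_0\ge\max\{\delta,\bar\gamma\}$, the symmetric matrices $\rho_0I\mp\mathcal J\mathcal T$
are positive semi-definite, that is, $\|\mathcal T\|\le\rho_0$. By Lemma \ref{lem:U},
\eqref{CWest} holds with $\rho_0$ in place of $\rho_1$.

Such a one-step estimate cannot cover all $\delta<1$. For \eqref{model} with $\alpha=\delta$ and
$s=1/(1+\delta)$, the roots of $t(t-\delta)=\delta^2/(1+\delta)$ are eigenvalues of
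$\mathcal J\mathcal T$, so $\|\mathcal T\|>1$ when $\delta>\sqrt2/2$. $\Box$
\end{remark}

\subsection{Convergence of the BWY method in terms of $S$}
We now replace \eqref{assSbar} by
\begin{equation}\label{assS}
(1-\gamma_+)R_S^{-1}\le S\le(1+\gamma_-)R_S^{-1},\qquad0\le\gamma_+<1,\quad\gamma_-\ge0 .
\end{equation}
Let $r_+$ and $r_-$ be the largest roots of
\begin{equation}\label{rpm}
r^2=\gamma_+\big((1-\delta_-)r+\delta_-\big)\qquad\text{and}\qquad
r^2=\gamma_-\big((1+\delta_+)r+\delta_+\big),
\end{equation}
respectively, and put $\tilde\rho_*=\max\{\delta,r_+,r_-\}$. Now $\|G\|$ may exceed
$\tilde\rho_*$, so Theorem \ref{thm:power} does not suffice. We shall apply Lemma \ref{lem:mult}
to a Schur complement instead. This controls one block of $\mathcal T^k$, which is enough by the
following lemma.

\begin{lemma}\label{lem:double}
Let $\mathcal M$ be a real matrix such that $\mathcal J\mathcal M$ is symmetric and
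$\rho(\mathcal M)<1$. If the $(2,2)$ block of $\mathcal M^k$ has norm at most $L$ for all
$k\ge0$, then $\|\mathcal M^k\|\le2L+1$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $N=\sup_k\|\mathcal M^k\|<\infty$, $X=\mathcal M^k$ and $Q=(I-\mathcal J)/2$. From
$X\tr\mathcal J=\mathcal JX$ and $I=\mathcal J+2Q$ we obtain
$$
X\tr X=\mathcal JX^2+2(QX)\tr(QX),\qquad
(QX)(QX)\tr=-QX^2Q+2(QXQ)(QXQ)\tr .
$$
The second identity gives $\|QX\|^2\le L+2L^2$. The first then gives $N^2\le N+2L(2L+1)$, and
hence $N\le2L+1$.
\end{proof}

This time the function $\eta$ can be written down.

\begin{lemma}\label{lem:path}
Let $a,b\in[0,1)$. There is an admissible $\eta$ such that, for all $z=e^{i\theta}$ and
$t\in[-a,b]$,
$$
\re\frac{1-i\tau}{1-tz}\ge\ell:=
\max\left\{\frac{1+\sigma}{2(1+a)},\frac{1-\sigma}{2(1+b)}\right\}.
$$
\end{lemma}
\begin{proof}
Put $\sigma_\pm=b-a\pm ab$, so that $-1<\sigma_-\le\sigma_+<1$. In the $(\sigma,\xi)$ plane take
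the polygonal line through
$$
(-1,-1),\qquad(\sigma_-,-1),\qquad(\sigma_+,1),\qquad(1,1).
$$
Both coordinates are nondecreasing along it. Hence $\eta=(\sigma-\xi)/2$ is an admissible
function of $x=(\sigma+\xi)/2$. By \eqref{sigmaxi}, the real part in the statement is
$1/\Lambda$, where
$$
\Lambda=\frac{|1-tz|^2}{1-t\xi}=1+\frac{t(t-\sigma)}{1-t\xi}>0 .
$$
We have to prove
\begin{equation}\label{Lambda}
\frac{1+\sigma}{2}\,\Lambda\le1+a,\qquad\frac{1-\sigma}{2}\,\Lambda\le1+b .
\end{equation}
Both inequalities hold if $\Lambda\le1+ab$. This is the case on the middle edge, where
$\sigma=b-a+ab\xi$ and
$$
t(t-\sigma)-ab(1-t\xi)=(t-b)(t+a)\le0 .
$$
On the last edge, $\xi=1$ and $\sigma\ge\sigma_+$. If $t\ge0$, then $\Lambda$ is nonincreasing
in $\sigma$, so again $\Lambda\le1+ab$. If $t<0$, then
$$
\Lambda=1+|t|\,\frac{|t|+\sigma}{1+|t|}\le1+a\,\frac{1+\sigma}{2} .
$$
Thus $\Lambda\le1+a$ and $\frac{1-\sigma}2\Lambda\le1-\left(\frac{1+\sigma}2\right)^2\le1$,
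which gives \eqref{Lambda}. The first edge is reduced to the last one by the substitution
$(t,\sigma,\xi,a,b)\mapsto(-t,-\sigma,-\xi,b,a)$, which preserves $\Lambda$ and exchanges the
two inequalities.
\end{proof}

\begin{theorem}\label{thm:S}
The BWY method converges for all systems satisfying \eqref{assA} and \eqref{assS}, and all
initial errors, if and only if $\gamma_-(1+2\delta_+)<1$. In that case $\tilde\rho_*<1$ and
$$
\vertiii{\bs e^k}\le19\tilde\rho_*^{\,k}\,\vertiii{\bs e^0},\qquad
\|\bs e^k\|_{\mathcal D}\le76\tilde\rho_*^{\,k}\,\|\bs e^0\|_{\mathcal D}\qquad(k\ge0).
$$
Moreover, $\rho(\mathcal T)=\tilde\rho_*$ for one of these systems with $C=0$.
\end{theorem}
\begin{proof}
Setting $r=1$ in \eqref{rpm} shows that $r_+<1$, and that $r_-<1$ exactly when
$\gamma_-(1+2\delta_+)<1$. For the model problem with $(\alpha,s)=(-\delta_-,1-\gamma_+)$, the
matrix $\mathcal T$ has the eigenvalues $-\delta_-$ and $r_+$. With
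$(\alpha,s)=(\delta_+,1+\gamma_-)$ it has the eigenvalues $\delta_+$ and $-r_-$. One of these
systems has $\rho(\mathcal T)\ge\tilde\rho_*$. It remains to prove the two estimates when
$\tilde\rho_*<1$.

Fix $r\in(\tilde\rho_*,1)$, and take $\eta$ from Lemma \ref{lem:path} with $a=\delta_-/r$ and
$b=\delta_+/r$. Let $\tilde S=\tilde C+\tilde B\tilde B\tr=R_S^{1/2}SR_S^{1/2}$ and write
$y=z/r$. Since $\|E\|<r$, the Schur complement of the $(1,1)$ block of $I-y\mathcal T$ is
analytic near $|z|\le1$. Using $G=I-\tilde S-\tilde BE\tilde B\tr$, we can write it as
\begin{align*}
\Phi(z)&=I-yG+y^2K(I-yE)^{-1}K\tr\\
&=(1-y)(I-\tilde S)+\tilde C+\tilde B(I-yE)^{-1}\tilde B\tr .
\end{align*}
Let $|z|=1$, let $q$ be a unit vector, and put
$\mu=1-(\tilde Sq,q)\in[-\gamma_-,\gamma_+]$. We apply Lemma \ref{lem:path} to the eigenvalues
of $E/r$, and use $\ell\le1$ for the term with $\tilde C$. This gives
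\begin{equation}\label{rePhi}
\re\big((1-i\tau)\Phi(z)q,q\big)\ge(1-\mu)\ell-\mu\left(\frac\sigma r-1\right).
\end{equation}
If $\mu\ge0$, then
$$
\mu\left(\frac\sigma r-1\right)\le\mu\,\frac{1-r}{r}\cdot\frac{1+\sigma}{2}
\le(1-\mu)\frac{1+\sigma}{2(1+a)} .
$$
The first inequality is affine in $\sigma$ and holds at $\sigma=\pm1$. The second follows from
$\mu((1-\delta_-)r+\delta_-)\le r^2$, which is true because $r>r_+$. If $\mu<0$, then in the
same way
$$
|\mu|\left(1-\frac\sigma r\right)\le|\mu|\,\frac{1+r}{r}\cdot\frac{1-\sigma}{2}
\le(1+|\mu|)\frac{1-\sigma}{2(1+b)} .
$$
Here we used $r<1$ and $|\mu|((1+\delta_+)r+\delta_+)\le r^2$, which is true because $r>r_-$. In
both cases the right side of \eqref{rePhi} is nonnegative.

Lemma \ref{lem:mult} with $J=-I$ now shows that $I-y\mathcal T$ is invertible for $|y|<1/r$, so
$\rho(\mathcal T)\le r$. As $r$ was arbitrary, $\rho(\mathcal T)\le\tilde\rho_*<r$. Since
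$\Phi^{-1}$ is the $(2,2)$ block of $(I-y\mathcal T)^{-1}$, the same lemma bounds the $(2,2)$
block of $(\mathcal T/r)^k$ by $9$. Lemma \ref{lem:double} gives $\|\mathcal T^k\|\le19r^k$, and
we let $r\to\tilde\rho_*$. The second estimate follows from Lemma \ref{lem:U} with
$c_B=1+\gamma_-<2$.
\end{proof}

\begin{remark}\rm
If $R_A^{-1}\ge A$ and $R_S^{-1}\ge S$, the optimal rate is $\max\{\delta,\gamma\}$, and the
restriction $\delta<1/2$ of \cite[Remark 2.11]{CW} is not needed. For $\delta_\pm=\delta$ and
$\gamma_\pm=\gamma$, the condition in Theorem \ref{thm:S} is that of Tong and Sameh. As
$\delta_+\to1$, the bound on $1+\gamma_-$ decreases to the value $4/3$ of \cite{LY}. $\Box$
\end{remark}

\subsection{Convergence of the symmetrized inexact Uzawa method}
We keep the notation from the proof of Lemma \ref{lem:T}. The equations \eqref{erroreq} are
unchanged, and \eqref{SIU} gives
$$
v^{k+1}=Ew^{k+1/2}=E^2v^k-E(I+E)\tilde B\tr q^k .
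$$
Since $\bar R_A=R_A^{1/2}(I+E)R_A^{1/2}$, the vector $((I+E)^{-1/2}v^k,q^k)$ has Euclidean norm
$\|\mathcal U\bs e^k\|_{\bar{\mathcal D}}$. In each step it is multiplied by
$$
\bar{\mathcal T}=\begin{pmatrix}E^2&-EW\tr\\WE&G\end{pmatrix},\qquad
W=\tilde B(I+E)^{1/2},\qquad WW\tr\le I-G .
$$

\begin{theorem}\label{thm:SIUM}
Assume \eqref{assA} and \eqref{assSbar}, and let $\bar\rho_*=\max\{\delta,\bar\gamma\}$. Then
the SIUM satisfies
$$
\|\mathcal U\bs e^k\|_{\bar{\mathcal D}}\le9\bar\rho_*^{\,k}\,
\|\mathcal U\bs e^0\|_{\bar{\mathcal D}}\qquad(k\ge0),
$$
and $\rho(\bar{\mathcal T})=\bar\rho_*$ for some system satisfying these assumptions.
\end{theorem}
\begin{proof}
The diagonal blocks of $\bar{\mathcal T}$ have norm at most $\bar\rho_*$. The numbers
\eqref{abk}, formed with the blocks of $\bar{\mathcal T}$, satisfy $\alpha=\|Ev\|^2$ and
$$
|\kappa|^2\le\|Ev\|^2\,\|W\tr q\|^2\le\alpha(1-\beta).
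$$
Thus $\alpha\beta+|\kappa|^2\le\alpha\le\delta^2$, and Theorem \ref{thm:power} applies.

For the model problems in the proof of Theorem \ref{thm:main}, with $E=\alpha I$ and $G=\beta$,
the roots of $\lambda^2-(\alpha^2+\beta)\lambda+\alpha^2$ are eigenvalues of
$\bar{\mathcal T}$. Taking $|\alpha|=\delta$ gives $\rho(\bar{\mathcal T})\ge\delta$. Taking
$\alpha=0$ and $|\beta|=\bar\gamma$ gives $\rho(\bar{\mathcal T})=\bar\gamma$.
\end{proof}

The expression printed for the rate in \cite[(39)]{CW} is of order $\delta^2$ for small
$\delta$. By the example just given, it must contain a misprint.

\subsection{Convergence of the IUM method}
It was observed in \cite{CW} that the IUM is a regrouping of the steps of the SIUM. In matrix
form, \eqref{IUM} multiplies the vector $((I+E)^{-1/2}w^k,q^k)$, whose norm is
$\|\bs e^k\|_{\bar{\mathcal D}}$, by $\mathcal P\mathcal Q$, where
$$
\mathcal P=\begin{pmatrix}E&-W\tr\\WE&G\end{pmatrix},\qquad
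\mathcal Q=\begin{pmatrix}E&0\\0&I\end{pmatrix},\qquad
\mathcal Q\mathcal P=\bar{\mathcal T}.
$$

\begin{theorem}\label{thm:IUM}
Assume \eqref{assA} and \eqref{assSbar} with $\bar\gamma<1$. Then the IUM satisfies
$$
\|\bs e^k\|_{\bar{\mathcal D}}\le22\bar\rho_*^{\,k-1}\,\|\bs e^0\|_{\bar{\mathcal D}}
\qquad(k\ge1),
$$
and the rate $\bar\rho_*$ is attained by some system satisfying these assumptions.
\end{theorem}
\begin{proof}
We have $(\mathcal P\mathcal Q)^k=\mathcal P\bar{\mathcal T}^{k-1}\mathcal Q$ and
$\|\mathcal Q\|\le1$. Splitting $\mathcal P$ into its diagonal and off-diagonal parts and using
$\|W\|^2\le2$, we get $\|\mathcal P\|\le1+\sqrt2$. Both claims follow from Theorem
\ref{thm:SIUM}, because $9(1+\sqrt2)<22$ and
$\rho(\mathcal P\mathcal Q)=\rho(\bar{\mathcal T})$.
\end{proof}

\section{Approximate block factorization preconditioner for GMRes}
Let $\mathcal A$ be the matrix in \eqref{saddle} and
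$\hat{\mathcal A}=\mathcal U\tr\mathcal D\mathcal J\mathcal U$. The error operator of the BWY
method is $I-\hat{\mathcal A}^{-1}\mathcal A$. Even when \eqref{iff} fails, $\hat{\mathcal A}$
can serve as a preconditioner, and convergence of GMRes was proved in \cite[Section 3]{CW} by a
field-of-values argument. Theorem \ref{thm:power} yields an explicit estimate.

\begin{theorem}\label{thm:GMRES}
Assume \eqref{assA} and \eqref{assSbar}, and put
$$
\omega=\min\left\{1-\delta_-,\frac1{1+\bar\gamma_-}\right\},\qquad
\nu=\omega\min\{1-\delta_+,1-\bar\gamma_+\}.
$$
Let {\rm GMRes} be applied to $\hat{\mathcal A}^{-1}\mathcal A$ in the inner product of the norm
$\vertiii{\cdot}$. Then its residuals $\bs r^k$ satisfy
$$
\vertiii{\bs r^k}\le9(1-\nu)^{k/2}\,\vertiii{\bs r^0}.
$$
\end{theorem}
\begin{proof}
By the minimization property of GMRes and Lemma \ref{lem:T}, it suffices to bound the powers of
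$\mathcal T_\omega=(1-\omega)I+\omega\mathcal T$, which represents
$I-\omega\hat{\mathcal A}^{-1}\mathcal A$. This matrix has the form \eqref{T}. Since
$\omega(1+\delta_-)\le1$ and $\omega(1+\bar\gamma_-)\le1$, its diagonal blocks lie between $0$
and $(1-\nu)I$.

Let $\alpha,\beta,\kappa$ be the numbers \eqref{abk} for $\mathcal T$, and put
$\alpha'=1-\alpha$ and $\beta'=1-\beta$. From \eqref{kappa} and the identity
$I-E+E^2(I+E)^{-1}=(I+E)^{-1}$ we obtain
$$
\alpha'\beta'+|\kappa|^2\le\beta'\left((I+E)^{-1}v,v\right)\le\beta'/\omega .
$$
Therefore
$$
(1-\omega\alpha')(1-\omega\beta')+\omega^2|\kappa|^2\le1-\omega\alpha'\le1-\nu ,
$$
and Theorem \ref{thm:power} applies to $\mathcal T_\omega$ with $r=\sqrt{1-\nu}$.
\end{proof}

Thus $\lceil2\nu^{-1}\log(9/\varepsilon)\rceil$ steps reduce the residual by a factor
$\varepsilon$. For fixed upper spectral bounds, this count is linear in the reciprocal of the
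lower spectral bounds, whereas the standard field-of-values estimate gives a quadratic count. We
do not claim that Theorem \ref{thm:GMRES} is sharp.

\begin{thebibliography}{99}
\bibitem{BWY} R.~E. Bank, B.~D. Welfert, and H.~Yserentant.
A class of iterative methods for solving saddle point problems.
{\em Numer. Math.}, 56:645--666, 1990.

\bibitem{BGL} M.~Benzi, G.~H. Golub, and J.~Liesen.
Numerical solution of saddle point problems.
{\em Acta Numer.}, 14:1--137, 2005.

\bibitem{Berga} L.~Bergamaschi.
On eigenvalue distribution of constraint-preconditioned symmetric saddle point matrices.
{\em Numer. Linear Algebra Appl.}, 19:754--772, 2012.

\bibitem{Berger} C.~A. Berger.
A strange dilation theorem.
{\em Notices Amer. Math. Soc.}, 12:590, 1965.

\bibitem{BPV} J.~H. Bramble, J.~E. Pasciak, and A.~T. Vassilev.
Analysis of the inexact Uzawa algorithm for saddle point problems.
{\em SIAM J. Numer. Anal.}, 34:1072--1092, 1997.

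\bibitem{CW} L.~Chen and Y.~Wu.
Convergence analysis for a class of iterative methods for solving saddle point systems.
arXiv:1710.03409, 2017.

\bibitem{LT} H.~Langer and C.~Tretter.
Spectral decomposition of some nonselfadjoint block operator matrices.
{\em J. Operator Theory}, 39:339--359, 1998.

\bibitem{LY} Z.~Li and M.~Yan.
New convergence analysis of a primal-dual algorithm with large stepsizes.
arXiv:1711.06785, 2017.

\bibitem{NN} T.~Nguyen-Cung and B.~T. Nguyen.
Inertia-sensitive Kreiss bounds for $J$-selfadjoint matrices.
arXiv:2608.29823, 2026.

\bibitem{Notay14} Y.~Notay.
A new analysis of block preconditioners for saddle point problems.
{\em SIAM J. Matrix Anal. Appl.}, 35:143--173, 2014.

\bibitem{Notay19} Y.~Notay.
Convergence of some iterative methods for symmetric saddle point linear systems.
{\em SIAM J. Matrix Anal. Appl.}, 40:122--146, 2019.

\bibitem{SCMR} A.~Salim, L.~Condat, K.~Mishchenko, and P.~Richt\'arik.
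Dualize, split, randomize: toward fast nonsmooth optimization algorithms.
{\em J. Optim. Theory Appl.}, 195:102--130, 2022.

\bibitem{TS} Z.~Tong and A.~Sameh.
On an iterative method for saddle point problems.
{\em Numer. Math.}, 79:643--646, 1998.

\bibitem{ZF} G.~Zames and P.~L. Falb.
Stability conditions for systems with monotone and slope-restricted nonlinearities.
{\em SIAM J. Control}, 6:89--108, 1968.

\bibitem{Zulehner} W.~Zulehner.
Analysis of iterative methods for saddle point problems: a unified approach.
{\em Math. Comp.}, 71:479--505, 2002.
\end{thebibliography}

\end{document}
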